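# A coupon collector bound for the degree of a deep point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The degree of a point with respect to a probability distribution on $\mathbb R^d$ is the number of independent observations that are drawn until their convex hull contains it. We prove that, for every $\varepsilon>0$ and all $d\ge d_0(\varepsilon)$, every distribution has a point whose degree exceeds $n$ with probability at most $(d+1)e^{-(1-\varepsilon)n/(d+1)}$, simultaneously for all $n$. As a consequence, the expected degree depth that can be guaranteed for a deepest point is $(1+o(1))/(d\log d)$ as $d\to\infty$. The same holds for the counting depth at any fixed level, and in both cases the constant $1$ is optimal. The extremal behaviour is that of a collector of $d+1$ coupons. In the plane the comparison with the collector is exact.

For finitely supported weights, the tail bound remains valid when convex hulls are replaced by the images of the faces of a simplex under any continuous map. The proof applies Morse theory to the weights and bounds the index of the critical points by an entropy argument.

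*Keywords:* Centerpoint, Convex hull, Counting depth, Coupon collector, Expected degree depth, Morse index, Poisson process

*AMS subject classifications:* 60D05, 62H05, 52A35

## 1 Introduction and preliminaries

A deepest point of a depth function serves as a multivariate median, so it is natural to ask how deep such a point must be. For the halfspace depth the answer is $1/(d+1)$, by Rado's centerpoint theorem [18]. For the simplicial depth of Liu [15], the question is the first selection problem of Boros and Füredi [5] and Bárány [3]. Gromov [11] extended it to continuous maps, and Norin has recently found its sharp asymptotic constant, as reported in [2].

We study this question for the two depth functions introduced by Cascos [9]. Let $\xi_1,\xi_2,\dots$ be independent with distribution $P$ on $\mathbb R^d$, and write $\operatorname{co}$ for the convex hull.

**Definition 1** ([9]). *The* degree *of $x\in\mathbb R^d$ is the random variable*
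$$\operatorname{degree}(x;P):=\min\{n:\ x\in\operatorname{co}\{\xi_1,\dots,\xi_n\}\}.$$
*The* counting depth *of level $\alpha\in(0,1)$ and the* expected degree depth *are*
$$\mathrm D_\alpha(x;P):=\big(\min\{n:\Pr(\operatorname{degree}(x;P)\le n)\ge\alpha\}\big)^{-1},\qquad \mathrm{ED}(x;P):=\big(\mathbb E\operatorname{degree}(x;P)\big)^{-1}.$$

For absolutely continuous $P$, the results of Wendel [21] and Wagner and Welzl [20] give $\mathrm{ED}\le1/(2d+1)$, with equality at a point of angular symmetry, see [9].

In the other direction, Hayakawa, Lyons and Oberhauser [12] proved that $\mathrm D_{1/2}$ is at least the halfspace depth divided by $3d+1$. Hence $(3d+1)(d+1)$ observations capture a centerpoint with probability at least $1/2$. This quadratic estimate is the best published one that we know for arbitrary distributions. The selection theorems concern $n=d+1$, where the guaranteed probability is exponentially small.

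We show that the correct number of observations is $(1+o(1))\,d\log d$. The order $d\log d$ is familiar from sampling theorems for linear subspaces, such as Talagrand's [19]. Our argument also identifies the constant, gives one point for all sample sizes, and does not use the linearity of convex hulls.

Throughout, $k:=d+1$. We denote by $T_k$ the number of uniform draws from $k$ coupons needed to see all of them. Recall that $\mathbb ET_k=k(1+\frac12+\dots+\frac1k)$ and that $T_k/(k\log k)\to1$ in probability.

For a finite set $V$, let $\Delta$ be the simplex of probability vectors on $V$. Let $\Delta_S$ be the face of those supported in $S\subset V$, with $\Delta_\emptyset=\emptyset$. A *complex* is a family of subsets of $V$ that contains $\emptyset$ and is closed under taking subsets.

Section 2 contains the main results, the example showing their optimality and the bivariate case. Section 3 studies the second derivatives, with respect to the weights, of the probability of missing a point. Section 4 uses them to prove the main theorem, and Section 5 discusses what remains open.

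## 2 The degree of a deep point

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $d_0$ with the following property. For every $d\ge d_0$ and every probability distribution $P$ on $\mathbb R^d$, there is $x\in\mathbb R^d$ such that*
$$\Pr(\operatorname{degree}(x;P)>n)\le(d+1)\exp\Big(-\frac{(1-\varepsilon)n}{d+1}\Big)\qquad\text{for all }n\in\mathbb N.\tag{1}$$

**Corollary 3.** *Let $\alpha\in(0,1)$ be fixed and let $P$ range over all distributions on $\mathbb R^d$. As $d\to\infty$,*
$$\inf_P\sup_x\mathrm{ED}(x;P)=\frac{1+o(1)}{d\log d}\qquad\text{and}\qquad\inf_P\sup_x\mathrm D_\alpha(x;P)=\frac{1+o(1)}{d\log d}.$$

**Remark 4.** If a closed halfspace of probability $q$ contains $x$, the left side of (1) is at least $(1-q)^n$. Letting $n\to\infty$ shows that the point of Theorem 2 has halfspace depth at least $1-e^{-(1-\varepsilon)/(d+1)}$. It is therefore an approximate centerpoint as well.

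Theorem 2 will be derived from the following statement about continuous maps.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$, let $V$ be finite, let $f:\Delta\to\mathbb R^d$ be continuous and let $p\in\Delta$. Denote by $S_n$ the set of values taken by $n$ independent draws from $p$. Then there is $x\in\mathbb R^d$ such that*
$$\Pr\big(x\notin f(\Delta_{S_n})\big)\le k\,e^{-(1-\varepsilon)n/k}\qquad\text{for all }n\in\mathbb N.$$

### 2.1 Reduction to finite support

**Lemma 6.** *Let $b_n\to0$ and let $P_j\to P$ weakly. Suppose that each $P_j$ has a point $x_j$ with $\Pr(\operatorname{degree}(x_j;P_j)>n)\le b_n$ for all $n$. Then $P$ has such a point.*

*Proof.* Fix $n$ with $b_n<1/2$. By tightness there is a ball $B$ with $P_j(B)^n>1/2$ for all $j$, and this forces $x_j\in B$. Along a subsequence, $x_j\to x$. For every $n$, the set $\{(z,y_1,\dots,y_n):z\in\operatorname{co}\{y_1,\dots,y_n\}\}$ is closed. The portmanteau theorem, applied to $\delta_{x_j}\otimes P_j^{\otimes n}$, gives the bounds for $x$. □

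If $P$ has finite support $V\subset\mathbb R^d$, Theorem 2 is Theorem 5 for $f(q)=\sum_{a\in V}q_a\,a$. Finitely supported distributions are weakly dense, so Lemma 6 gives Theorem 2 in general.

### 2.2 Examples

#### 2.2.1 Distributions without deeper points

The following configuration and its division into types are due to Bukh, Matoušek and Nivasch [8], who used them for $n=d+1$.

**Example 7.** Let $L_1=2d$ and $L_j=2dL_{j-1}^N$ for $2\le j\le d$. Let $P_N$ be uniform on the $N$ points $(L_1^i,\dots,L_d^i)$, $1\le i\le N$. We claim that, for all $x$ and $n$,
$$\Pr(\operatorname{degree}(x;P_N)\le n)\le\Pr(T_k\le n)+2dn/N.\tag{2}$$

We may assume that $x$ lies in the convex hull of the support. Call a support point $y$ *exceptional* if $L_j^{-1}<y^{(j)}/x^{(j)}<L_j$ for some coordinate $j$. There are at most $2d$ such points. The *type* of $y$ is the largest $j$ with $y^{(j)}>x^{(j)}$, or $0$ if there is none.

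Let $S$ be a set of nonexceptional points containing no point of type $j$. If $j=0$, the functional $\sum_iy^{(i)}/x^{(i)}$ is at least $2d$ on $S$ and equals $d$ at $x$. If $j\ge1$, consider
$$\ell(y)=\sum_{i>j}\frac{y^{(i)}}{x^{(i)}}-d\,\frac{y^{(j)}}{x^{(j)}},\qquad\text{for which }\ell(x)=-j.$$
On points of $S$ of type less than $j$ we have $\ell\ge-d/L_j\ge-1/2$. On those of type $i>j$ we have $\ell\ge L_i-dL_j^N\ge0$. In all cases $x\notin\operatorname{co}S$.

A sample that captures $x$ therefore contains an exceptional point or all $k$ types. The probability of seeing all types is a Schur-concave function of their probabilities, so it is largest when these are equal. This proves (2).

*Proof of Corollary 3.* For the point of Theorem 2,
$$\mathbb E\operatorname{degree}(x;P)\le\sum_{n\ge0}\min\{1,ke^{-(1-\varepsilon)n/k}\}\le1+\frac{k(\log k+1)}{1-\varepsilon},$$
and $\mathrm D_\alpha(x;P)^{-1}\le1+\frac{k}{1-\varepsilon}\log\frac k{1-\alpha}$.

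Conversely, (2) gives $\liminf_N\inf_x\mathbb E\operatorname{degree}(x;P_N)\ge\mathbb ET_k$. It also shows that, for $N$ large, $\mathrm D_\alpha(x;P_N)^{-1}$ is at least the $\alpha$-quantile of $T_k$ for every $x$. Both lower bounds are $(1+o(1))k\log k$. □

#### 2.2.2 The bivariate case

In the plane no error term is needed. We use the point chosen by Bukh [7] for triangles, together with the angular description of the problem found in Jewell and Romano [13].

**Proposition 8.** *Every distribution $P$ on $\mathbb R^2$ has a point $x$ with $\Pr(\operatorname{degree}(x;P)>n)\le\Pr(T_3>n)$ for all $n$. Moreover, in the plane, $\inf_P\sup_x\mathrm{ED}(x;P)=2/11$.*

*Proof.* By Lemma 6 we may assume that $P$ has a positive continuous density. There are three lines through a common point $x$ that divide the plane into six sectors of probability $1/6$, see [7].

Let $\mu$ be the law of the angle of $\xi_1-x$, let $\mu'$ be its rotation by $\pi$, and let $\nu=(\mu+\mu')/2$. Put $F(\phi)=\mu((\phi,\phi+\pi))$. Since $dF=d\mu'-d\mu$, $\int F^{n-1}dF=0$ and $F(\phi+\pi)=1-F(\phi)$, we have for $n\ge1$
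$$\Pr(\operatorname{degree}(x;P)>n)=n\int F^{n-1}d\mu=n\int F^{n-1}d\nu=n\int\psi\big(|F-\tfrac12|\big)\,d\nu.$$
Here $\psi(s)=\frac12\big((\frac12+s)^{n-1}+(\frac12-s)^{n-1}\big)$, which is nondecreasing on $[0,\frac12]$.

On the six rays $F=1/2$, each sector has $\nu$-measure $1/6$, and $|dF|\le2\,d\nu$. The last expression is therefore at most
$$12n\int_0^{1/12}\psi(2s)\,ds=3(2/3)^n-3(1/3)^n=\Pr(T_3>n).$$
The second statement follows from $\mathbb ET_3=11/2$ and (2). □

## 3 Second derivatives of the probability of a miss

Let $\mathcal K$ be a complex on $V$. It will later be a family of sets that miss a given point. For $w\in[0,\infty)^V$, let $Y=(Y_a)_{a\in V}$ have independent Poisson coordinates with means $w_a$. We say that $Y$ *misses* if $\operatorname{supp}Y\in\mathcal K$, and that it *hits* otherwise. We write $Y\pm a$ for the result of changing $Y_a$ by $\pm1$, and $Y(S)$, $w(S)$ for sums over $S$. Define
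$$M(w):=\Pr(Y\text{ misses}),\qquad A:=\{a:\ Y\text{ misses and }Y+a\text{ hits}\},\qquad\theta_a(w):=\Pr(a\in A).$$
Observe that $Y_a=0$ for $a\in A$.

The derivative of a Poisson expectation with respect to $w_a$ is the expected effect of adding $a$. Hence
$$\partial_aM=-\theta_a,\qquad\partial_a\partial_bM=\Pr(a,b\in A)-\Pr(Y+a+b\text{ hits},\ Y+a\text{ and }Y+b\text{ miss}).\tag{3}$$

For $w$ with positive entries and $u\in\mathbb R^V$, let $Q_w(u)$ be the second derivative at $s=0$ of $M\big((w_a(1+su_a))_a\big)$. Let
$$L:=\{a:\ Y_a=1,\ Y\text{ hits and }Y-a\text{ misses}\}.$$
By (3) and the Mecke formula [14], we have $\Pr(a\in L)=w_a\theta_a$ and
$$Q_w(u)=\mathbb E\Big(\sum_{a\in A}w_au_a\Big)^2-\mathbb E\sum_{a,b\in L,\ a\ne b}u_au_b.\tag{4}$$
Differentiating the Poisson probabilities in $\theta_a$ gives a second expression,
$$Q_w(u)=-\mathbb E\Big[\sum_{a\in A}w_au_a\cdot\sum_{b\in V}(Y_b-w_b)u_b\Big].\tag{5}$$

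The next result is the core of the proof. Suppose that all elements are equally likely to turn a miss into a hit, and markedly more likely than for $k$ coupons. Then $M$ is convex in many directions.

**Proposition 9.** *For every $\varepsilon\in(0,1/2)$ there is $k_0$ such that the following holds for $k\ge k_0$, for every finite $V$ and every complex on $V$. Let $p\in\Delta$ have positive entries, and let $t\ge k\log k$ be a random variable with finite moments. Suppose that, for some number $m$,*
$$\mathbb E[t\,\theta_a(tp)]=m\quad\text{for all }a\in V,\qquad\text{and}\qquad m\ge\tfrac12\,\mathbb E\big[te^{-(1-\varepsilon)t/k}\big].\tag{6}$$
*Then, for every subspace $E\subset L^2(p)$ of dimension at most $k$ that contains the constants, there is $u\perp E$ with $\mathbb EQ_{tp}(u)>0$.*

### 3.1 Auxiliary results

The first lemma is a form of the reweighting of Cohen *et al.* [10].

**Lemma 10.** *Let $p$ have positive entries, let $E\subset L^2(p)$ have dimension at most $k$, and let $K>1$. There is $h:V\to[0,1]$ such that $p(\{h\ne1\})\le1/K$ and*
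$$g(a)^2\le Kk\,\|g\|^2_{L^2(p)}\qquad\text{for all }a\in V\text{ and }g\in hE:=\{he:e\in E\}.$$

*Proof.* Let $\phi_a$ be the vector of values at $a$ of an orthonormal basis of $E$. For $\delta>0$ and $s\in[0,\infty)^V$, put $\Sigma=\delta\,\mathrm{Id}+\sum_ap_ae^{-s_a}\phi_a\phi_a^\top$. The function $\log\det\Sigma+Kk\sum_ap_as_a$ attains its minimum.

At a minimizer, $\ell_a:=e^{-s_a}\phi_a^\top\Sigma^{-1}\phi_a\le Kk$, with equality if $s_a>0$. Since $\sum_ap_a\ell_a\le k$, we get $p(\{s>0\})\le1/K$. With $h=e^{-s/2}$, the Cauchy–Schwarz inequality gives, for every function $e\in E$,
$$h_a^2e(a)^2\le Kk\big(\delta\|e\|_{L^2(p)}^2+\|he\|_{L^2(p)}^2\big).$$
Let $\delta\to0$ along a sequence on which $h$ converges and the set $\{s>0\}$ is constant. □

The second is the dual set spectral-Frobenius sparsification lemma of Boutsidis, Drineas and Magdon-Ismail [6], which builds on Batson, Spielman and Srivastava [4].

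**Lemma 11** ([6]). *Let $\phi_a\in\mathbb R^l$, $a\in V$, satisfy $\sum_a\phi_a\phi_a^\top=\mathrm{Id}$. Let $c_a\ge0$, and let $r>l$ be an integer. There are $s_a\ge0$, at most $r$ of them nonzero, such that*
$$\sum_as_a\phi_a\phi_a^\top\succeq\big(1-\sqrt{l/r}\big)^2\,\mathrm{Id}\qquad\text{and}\qquad\sum_as_ac_a\le\sum_ac_a.$$

The third is a case of the Donsker–Varadhan inequality.

**Lemma 12.** *Let $Z$ be a function of $Y$ with finitely many values and Shannon entropy $H(Z)$. Let $\varphi\in\mathbb R^V$ be a function of $Z$. Then*
$$\mathbb E\sum_bY_b\varphi_b\le H(Z)+\mathbb E\sum_bw_b(e^{\varphi_b}-1).$$

*Proof.* For each fixed value $z$, the variable
$$R_z=\exp\Big(\sum_bY_b\varphi_b(z)-\sum_bw_b(e^{\varphi_b(z)}-1)\Big)$$
has mean $1$. If $\pi$ is the law of $Z$, then $\mathbb E[\pi(Z)R_Z]\le\sum_z\pi(z)\mathbb ER_z=1$. By Jensen's inequality, $\mathbb E\log R_Z\le-\mathbb E\log\pi(Z)=H(Z)$. □

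### 3.2 Proof of Proposition 9

The idea is as follows. If the conclusion fails, (4) shows that $A$ is nearly determined by about $k$ of its coordinates. Formula (5) then shows that the set predicted from these coordinates is nearly free of observations. Predicting so large an empty set requires more entropy than those coordinates carry.

Fix $\varepsilon$ and suppose that there are counterexamples with $k\to\infty$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to this sequence. Put $K=2/\varepsilon^2$, take $h$ from Lemma 10, and let $V_1=\{h=1\}$.

Given $t$, let $Y$ have means $w=tp$. We write $\mathbb E_t$ for expectation given $t$, and $\mathbb E$ for expectation over $(t,Y)$. Norms and scalar products are those of $L^2(w)$, and $\|\cdot\|_1$ is the norm of $L^1(w)$. By (6) and $t\ge k\log k$, we have $m>0$ and
$$\mathbb Ew(A)=m,\qquad\mathbb Ew(A\cap V_1)\ge(1-1/K)m,\qquad\mathbb E[te^{-2t/k}]=o(m).\tag{7}$$

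Let $\Pi$ be the orthogonal projection onto $hE$. It does not depend on $t$, and $\Pi h=h$. Let $v_a$ be the vector of values at $a$ of an $L^2(w)$-orthonormal basis of $hE$. Then
$$\sum_aw_av_av_a^\top=\mathrm{Id},\qquad|v_a|^2\le\beta:=Kk/t.$$
Finally, let $g=h\mathbf 1_A$.

*Step 1: $g$ is close to $hE$.* Let $\Gamma_t=\sum_\zeta Q_w(h\zeta)$, where $\zeta$ runs over an $L^2(w)$-orthonormal basis of $(hE)^\perp$. Each $h\zeta$ is orthogonal to $E$, and the basis can be chosen so that $\sqrt t\,\zeta$ does not depend on $t$. Since we have a counterexample, $\mathbb E[t\Gamma_t]\le0$.

For $a\ne b$ we have $\sum_\zeta\zeta_a\zeta_b=-v_a\cdot v_b$. Writing $\bar\theta=\sum_ap_a\theta_a(w)$, formula (4) gives
$$\Gamma_t=\mathbb E_t\|g-\Pi g\|^2+\mathbb E_t\Big|\sum_{a\in L}h_av_a\Big|^2-\mathbb E_t\sum_{a\in L}h_a^2|v_a|^2\ \ge\ \mathbb E_t\|g-\Pi g\|^2-Kk\bar\theta.$$
In particular $\Gamma_t+Kk\bar\theta\ge0$, and so
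$$\mathbb E\|g-\Pi g\|^2\le\mathbb E[\Gamma_t+Kk\bar\theta]\le\frac{\mathbb E[t(\Gamma_t+Kk\bar\theta)]}{k\log k}\le\frac{Km}{\log k}.\tag{8}$$

Now use (5). Since $\langle h,\zeta\rangle=0$, $\sum_\zeta\langle g,\zeta\rangle\zeta=g-\Pi g$ and $Y_bg_b=0$, it gives $\Gamma_t=\mathbb E_t\sum_bY_bh_b(\Pi g)_b$. By (8),
$$\mathbb E\sum_bY_bh_b(\Pi g)_b\le o(m).\tag{9}$$

*Step 2: prediction of $A$.* Apply Lemma 11 to the vectors $\sqrt{w_a}\,v_a$, which can be taken independent of $t$, with
$$r=\lfloor(1+\varepsilon)k\rfloor,\qquad c_a=\mathbb E\big[w_a(g-\Pi g)_a^2\big].$$
The set $I=\{a:s_a>0\}$ is deterministic and has at most $r$ elements. Let $\hat g\in hE$ minimize $\sum_as_ap_a(g_a-\hat g_a)^2$. It is a function of $Z:=A\cap I$.

The function $\hat g-\Pi g$ is the weighted least squares fit to $g-\Pi g$. Hence
$$\big(1-\sqrt{k/r}\big)^2\|\hat g-\Pi g\|^2\le\sum_as_aw_a(g-\Pi g)_a^2.$$
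By Lemma 11 and (8), it follows that $\mathbb E\|g-\hat g\|^2=O(m/\log k)$.

With $\eta=(\log k)^{-1/2}$, define the following functions of $Z$:
$$A'=\{a:\ h_a\ge\eta,\ \hat g_a>h_a/2\},\qquad g'=h\mathbf 1_{A'},\qquad\rho=\Pi g'-g'.$$
If $h_a\ge\eta$ and $g_a\ne g'_a$, then $|g_a-\hat g_a|\ge h_a/2$. Thus $|g-g'|\le\eta\mathbf 1_A+4|g-\hat g|^2/\eta$ pointwise. Since also $|g-g'|\le1$ and $\|\rho\|\le\|g-\Pi g\|+\|g-g'\|$, we obtain
$$\mathbb E\|g-g'\|_1=o(m),\qquad\mathbb E\|\rho\|^2=o(m),\qquad\mathbb E\|g'\|^2=O(m).\tag{10}$$

Let $H$ be the conditional entropy of $Z$ given $t$. The indicator of an event of probability $\theta$ has entropy at most $\theta\log(e/\theta)\le\theta s+e^{-s}$, for every real $s$. Take $s=(1-\varepsilon)t/k$ and sum over $I$. By (6),
$$H\le(1+\varepsilon)k\Big(\frac{(1-\varepsilon)m}k+\frac{2m}{k\log k}\Big)=(1-\varepsilon^2+o(1))\,m.\tag{11}$$
Below, Lemma 12 is always applied given $t$ and then averaged over $t$.

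*Step 3: two tail bounds.* Let $z_a=\sum_bY_bh_b\,v_a\cdot v_b$, and let $\Lambda$ be the largest eigenvalue of $\sum_bY_bv_bv_b^\top$. We have
$$|v_a\cdot v_b|\le\beta,\qquad\sum_bw_bh_b\,v_a\cdot v_b=h_a,\qquad\sum_bw_b(v_a\cdot v_b)^2\le\beta.$$
The inequality $e^s-1\le s+s^2$ for $|s|\le1$ then gives $\mathbb E_te^{\pm z_a/\beta}\le e^{2/\beta}$.

For $\Lambda$ we follow Ahlswede and Winter [1]. Given $t$ and $Y(V)=j$, the matrix $\beta^{-1}\sum_bY_bv_bv_b^\top$ is a sum of $j$ independent matrices between $0$ and $\mathrm{Id}$, each with mean $\mathrm{Id}/(t\beta)$. By the Golden–Thompson inequality, the expected trace of its exponential is at most $k(1+(e-1)/(t\beta))^j$. Averaging over $j$ gives $\mathbb E_te^{\Lambda/\beta}\le ke^{2/\beta}$.

Put $B=2+3K$. Using $s_+\le\beta e^{s/\beta}$, $\beta\le K$ and $k\le e^{t/k}$, we get
$$\mathbb E_t(|z_a|-B)_+\le Ke^{-2t/k},\qquad\mathbb E_t(\Lambda-B)_+\le Ke^{-2t/k}.\tag{12}$$

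*Step 4: the predicted set is nearly free of observations.* We claim that
$$\mathbb EY(A'\cap V_1)=o(m).\tag{13}$$
Since $g'=\Pi g+\Pi(g'-g)-\rho$,
$$Y(A'\cap V_1)\le\sum_bY_bh_bg'_b=\sum_bY_bh_b(\Pi g)_b+\langle g'-g,z\rangle-\sum_bY_bh_b\rho_b.$$
The first term is covered by (9). The second is at most $B\|g-g'\|_1+\sum_aw_a(|z_a|-B)_+$, whose expectation is $o(m)$ by (7), (10) and (12).

For the third term let $J=\{b:|\rho_b|>1\}$, and fix $\lambda>0$. Since $\langle h,\rho\rangle=0$, the function $\varphi=-\lambda h\rho\mathbf 1_{V\setminus J}$ satisfies
$$\sum_bw_b\varphi_b=\lambda\sum_{b\in J}w_bh_b\rho_b\le\lambda\|\rho\|^2.$$
It also satisfies $e^\varphi-1\le\varphi+e^\lambda\varphi^2$. Lemma 12, applied to this function and to $\lambda\mathbf 1_J$, gives
$$-\lambda\,\mathbb E\sum_{b\notin J}Y_bh_b\rho_b\le H+(\lambda+\lambda^2e^\lambda)\,\mathbb E\|\rho\|^2,\qquad\lambda\,\mathbb EY(J)\le H+e^\lambda\,\mathbb E\|\rho\|^2.$$
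Both right sides are at most $m+o(m)$, and $\lambda$ is arbitrary. Hence
$$-\mathbb E\sum_{b\notin J}Y_bh_b\rho_b\le o(m)\qquad\text{and}\qquad\mathbb EY(J)=o(m).$$

It remains to bound the sum over $J$. Since $\|g'\|^2\le t$, relations (7), (10) and (12) give
$$\mathbb E\sum_bY_b(\Pi g')_b^2\le\mathbb E\big[\Lambda\|g'\|^2\big]\le B\,\mathbb E\|g'\|^2+\mathbb E[t(\Lambda-B)_+]=O(m).$$
As $|\rho|\le1+|\Pi g'|$, the Cauchy–Schwarz inequality yields
$$\mathbb E\sum_{b\in J}Y_b|\rho_b|\le\mathbb EY(J)+\big(\mathbb EY(J)\big)^{1/2}O(m^{1/2})=o(m).$$
This proves (13).

*Step 5: contradiction.* For fixed $\lambda>0$, Lemma 12 with $\varphi=-\lambda\mathbf 1_{A'\cap V_1}$ gives
$$(1-e^{-\lambda})\,\mathbb Ew(A'\cap V_1)\le H+\lambda\,\mathbb EY(A'\cap V_1).$$
By (7) and (10), $\mathbb Ew(A'\cap V_1)\ge(1-\varepsilon^2/2-o(1))m$. Together with (11) and (13), this implies
$$(1-e^{-\lambda})(1-\varepsilon^2/2)\le1-\varepsilon^2,$$
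which is false for large $\lambda$. □

## 4 Deformation of the weights

Moving weight between vertices in order to optimize a sampling probability is a classical device, see Motzkin and Straus [17]. Here it has to be done continuously in the $d$ coordinates of the point to be captured. This is possible when each critical point leaves $d+1$ directions of escape.

Fix $\varepsilon\in(0,1/2)$ and $k=d+1\ge k_0$, and put $\kappa(t)=ke^{-(1-\varepsilon)t/k}$. Let $\mathbb S$ be the unit sphere of $\mathbb R^V$, and write $y^2=(y_a^2)_a\in\Delta$ for $y\in\mathbb S$.

**Definition 13.** *For a complex $\mathcal K$ with miss probability $M$, let*
$$G_{\mathcal K}(y):=\int_0^\infty\big(M(ty^2)-\kappa(t)\big)_+^3\,dt,$$
$$U_{\mathcal K}:=\{y\in\mathbb S:G_{\mathcal K}(y)>0\},\qquad W_{\mathcal K}:=\{y\in\mathbb S:\operatorname{supp}y\in\mathcal K\}.$$

All three objects increase with $\mathcal K$. We omit the subscript while $\mathcal K$ is fixed.

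### 4.1 Properties

On $W$ we have $M(ty^2)=1$, so $G=\infty$. By Fatou's lemma, $G(y)\to\infty$ as $y$ approaches $W$.

If $y\notin W$, a miss requires some element of $\operatorname{supp}y$ to be absent. Hence the miss probability decays exponentially in $t$, uniformly in a neighbourhood of $y$. By (3), the first and second derivatives of $M$ are bounded in absolute value by $M$. It follows that $G$ is finite and of class $C^2$ on $\mathbb S\setminus W$.

**Lemma 14.** *At every critical point of $G$ in $U\setminus W$, the Hessian of $G$ has at least $d+1$ positive eigenvalues.*

*Proof.* Let $y$ be such a point and let $q=y^2$. We only vary the coordinates in $\operatorname{supp}y$, so we may assume that $V=\operatorname{supp}y$. Put $R(t)=M(tq)-\kappa(t)$, and give $t$ the probability density proportional to $R(t)_+^2$. Then $t$ has finite moments. Moreover $t\ge k\log k$, because $\kappa\ge1$ for smaller values.

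For $u\perp1$ in $L^2(q)$, consider the curve $s\mapsto(y_a\sqrt{1+su_a})_a$ in $\mathbb S$. The first derivative of $G$ along it vanishes. By (3), this means that $\mathbb E[t\theta_a(tq)]$ has the same value $m$ for all $a$.

Next,
$$R'(t)=-\sum_aq_a\theta_a(tq)+(1-\varepsilon)e^{-(1-\varepsilon)t/k},$$
and integration by parts gives $\int3tR_+^2R'\,dt=-\int R_+^3\,dt\le0$. Hence $m\ge(1-\varepsilon)\mathbb E[te^{-(1-\varepsilon)t/k}]$, and (6) holds.

Since $s\mapsto s_+^3$ is convex, the second derivative of $G$ along the curve is at least $3\int R_+^2\,Q_{tq}(u)\,dt$. This is a positive multiple of $\mathbb EQ_{tq}(u)$.

Suppose that the Hessian, as a quadratic form in $u$, had at most $d$ positive eigenvalues. Their eigenvectors and the constants would span a space $E$ of dimension at most $k$, with $\mathbb EQ_{tq}\le0$ on $E^\perp$. This contradicts Proposition 9. □

**Lemma 15.** *Let $j\le d$. Every continuous map $\gamma$ from the $j$-dimensional ball to $U$ that sends the boundary into $W$ is homotopic within $U$, relative to the boundary, to a map into $W$.*

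*Proof.* The set $W$ is a subcomplex of the triangulation of $\mathbb S$ by orthants. It therefore has an open neighbourhood $O\subset U$ of which it is a strong deformation retract. Choose $c>0$ with $G\circ\gamma\ge2c$, and then $b>2c$ with $\{G\ge b\}\subset O$. Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,b+2]$ and constant near infinity. Then $-\chi\circ G$ is of class $C^2$ on $\mathbb S$.

Take a smooth Morse function $\Psi$ that is $C^2$-close to $-\chi\circ G$ and has $-c$ and $-b-1$ as regular values. If it is close enough,
$$\operatorname{im}\gamma\subset\{\Psi\le-c\}\subset U\qquad\text{and}\qquad W\subset\{\Psi\le-b-1\}\subset O.$$
By Lemma 14 and compactness, we may also assume that all critical points of $\Psi$ between these two levels have index at least $d+1$.

By Morse theory [16], $\{\Psi\le-c\}$ is obtained from $\{\Psi\le-b-1\}$, up to homotopy equivalence relative to the latter set, by attaching cells of dimension at least $d+1$. By cellular approximation, $\gamma$ can be deformed into $\{\Psi\le-b-1\}$ relative to the boundary. The retraction of $O$ then takes it into $W$. □

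### 4.2 Proof of Theorem 5

For $x\in\mathbb R^d$, let $\mathcal K_x=\{S:x\notin f(\Delta_S)\}$, and put $y_0=(\sqrt{p_a})_a$. We first show that
$$G_{\mathcal K_x}(y_0)=0\qquad\text{for some }x.\tag{14}$$

Suppose not, and let $C$ be a cube containing $f(\Delta)$. There are finitely many sets $f(\Delta_S)$, and they are compact. So every $x$ has a neighbourhood disjoint from $f(\Delta_S)$ for all $S\in\mathcal K_x$. Triangulate $C$ so finely that the closed star of each vertex $v$ lies in such a neighbourhood of some point $x(v)$.

For a simplex $\sigma$ of the triangulation, let $\mathcal K_\sigma$ be the union of the complexes $\mathcal K_{x(v)}$ over the vertices $v$ of $\sigma$. Write $U_\sigma$ and $W_\sigma$ for the associated sets. Then:

- the sets $U_\sigma$ and $W_\sigma$ increase with $\sigma$;
- $y_0\in U_\sigma$;
- $f(\Delta_S)\cap\sigma=\emptyset$ for every $S\in\mathcal K_\sigma$.

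We construct a continuous map $\Phi:C\times[0,1]\to\mathbb S$ such that, for every $\sigma$,
$$\Phi(\cdot,0)=y_0,\qquad\Phi(\sigma\times[0,1])\subset U_\sigma,\qquad\Phi(\sigma\times\{1\})\subset W_\sigma.$$
We proceed by induction on $j=\dim\sigma\le d$. The map is already defined on $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. This set is a $j$-dimensional ball which is sent into $U_\sigma$, and its boundary $\partial\sigma\times\{1\}$ is sent into $W_\sigma$. The homotopy of Lemma 15 provides the extension to $\sigma\times[0,1]$.

Now $x\mapsto f(\Phi(x,1)^2)$ is a continuous map from $C$ to itself. If $x\in\sigma$, its image lies in $f(\Delta_S)$ for some $S\in\mathcal K_\sigma$, and hence outside $\sigma$. The map has no fixed point, which contradicts Brouwer's theorem. This proves (14).

For the point $x$ in (14) and the complex $\mathcal K_x$, continuity gives $M(tp)\le\kappa(t)$ for all $t$. The probability $\Pr(x\notin f(\Delta_{S_n}))$ is nonincreasing in $n$, and a Poisson variable with mean $n$ is at most $n$ with probability at least $1/2$. Therefore
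$$\Pr\big(x\notin f(\Delta_{S_n})\big)\le2M(np)\le2ke^{-(1-\varepsilon)n/k}.$$

Finally, let $k$ be so large that $k^\varepsilon\ge2$. For $n\ge k\log k$, the right side is at most $ke^{-(1-2\varepsilon)n/k}$. For smaller $n$, this last quantity exceeds $1$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

## 5 Conclusions

We have obtained an asymptotically sharp centerpoint theorem for the counting depth and the expected degree depth. For an absolutely continuous, angularly symmetric distribution, the centre is captured after $2d+1$ observations on average. For an arbitrary distribution, a suitable point is captured after at most $(1+o(1))\,d\log d$ observations on average, and Example 7 shows that this cannot be improved.

The result is asymptotic, and the proof as written gives no explicit $d_0(\varepsilon)$. We conjecture that the error term is unnecessary: every distribution on $\mathbb R^d$ should have a point whose degree is dominated by $T_{d+1}$ in the usual stochastic order. Proposition 8 establishes this for $d=2$. We have not proved it for $d\ge3$.
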